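# A short proof of the stochastic program based lower bound for assemble-to-order inventory systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reiman and Wang (2012) showed that a multi-stage stochastic program bounds from below the long-run average cost of assemble-to-order (ATO) systems with deterministic lead times, linear costs and compound Poisson demand of finite mean. We give a short proof of their theorem under the same assumptions. When supply, demand and service are counted from time zero, the totals generated by a feasible policy can be substituted directly into the program, and each stage then takes one application of Tonelli's theorem. We also show that the bound is the limit, as $t\to\infty$, of the least expected cost rate at the single time $t$, provided that the system starts without parts on hand or on order, quantities are divisible, and all demand rates are positive.

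*Keywords:* Assemble-to-order (ATO); Inventory; Stochastic program; Lower bound

## 1. Introduction

An assemble-to-order (ATO) system stocks components and turns them into products, with no assembly delay, in response to demand. Components arrive a fixed lead time after they are ordered, and unserved demand is backlogged. The manager chooses what to order and which demands to serve, with the aim of minimizing the long-run average cost of holding components and backlogging products.

For one product, Rosling [9] reduced the problem to the serial system solved by Clark and Scarf [2]. For several products, optimal policies are known only in special cases, so policies are often judged against a lower bound. Doğru et al. [4] obtained such a bound from a two-stage stochastic program (SP) when all lead times are equal. Reiman and Wang [7, Theorem 1] extended it to $K$ distinct lead times, using $K+1$ stages. These bounds are the benchmarks for the asymptotically optimal policies of [8] and [6]; see [5] for a survey. Reiman et al. [6] also derive an equivalent SP without sign constraints. They explain informally why the bound holds and refer to [7] for the proof, which is the only one we know of for general $K$.

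That proof examines the cost rate at a fixed time $t$ through a window as long as the longest lead time. It expresses the cost in terms of the state at the start of the window and the flows inside it, and conditions on the history at the start. A first recursion then builds an expression in which $K$ infima alternate with conditional expectations [7, (13)]. A second recursion identifies this expression with the SP.

This paper gives a proof that needs no window, no conditional expectations and no nested expression. It rests on two observations.

(i) The bound is an infimum over all initial backlogs $\alpha$, so $\alpha$ need not be an actual backlog of the system. We take it to be *all* demand up to one longest lead time before $t$, whether served or not. The constraints of the last stage of the SP are then exactly the statement that inventories and backlogs are non-negative at $t$, and the allocation policy drops out of the argument after one inequality.

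(ii) Adding linear terms to the value functions of the SP makes them non-negative and removes the stage costs. It then suffices to compare $K+1$ ordinary expectations, each with the next, and no integrability condition on the policy is needed.

The idea of bounding the cost at each fixed time, and of matching the stages of the SP with ordering times, is due to [4,7], and we keep it. Comparing expected value functions along a policy is the standard verification argument of dynamic programming (see, e.g., [1]). Cumulative flow balance is also routine; it appears, for instance, in the electronic companion of [3]. Our contribution is to combine these through the choice in (i). Inventory positions, as used in [6], give another way to remove past allocations. They can be negative, however, and lead to the SP without sign constraints, whose equivalence to the original is a separate result [6, Theorem 2]. We use neither that result nor any result of [7].

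Section 2 describes the model. Section 3 states and proves the lower bound. Section 4, which is not needed for that proof, gives conditions under which the bound can be approached at a single time.

## 2. The assemble-to-order model

The model is that of [7]. There are $m$ products and $n$ components. A unit of product $i$ requires $a_{ij}\ge 0$ units of component $j$, and $A=(a_{ij})$. A prime denotes transpose, and vector inequalities are componentwise. The distinct lead times are $0<L_1<\cdots<L_K$, and $L_0=0$. A vector $\mathbf y$ indexed by components is divided into blocks $(\mathbf y^1,\ldots,\mathbf y^K)$, where block $k$ contains the components with lead time $L_k$.

Let $\mathcal D(t)\ge0$ and $\mathcal Z(t)\ge 0$ be the vectors of demand that arrives and demand that is served during $[0,t]$. The process $\mathcal D$ is compound Poisson with finite mean, and its coordinates may be dependent. Let $\mathcal R^k(t)$ be the orders for block $k$ placed during $[-L_k,t]$. Let $\mathbf B(t)$ be the backlog and $\mathbf I(t)$ the inventory on hand. Sample paths are right continuous. The initial state consists of $\mathbf B(0-)\ge0$, $\mathbf I(0-)\ge0$ and the orders placed before time $0$.

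The total demand and the total supply received by time $t\ge0$ are

$$\mathbf X(t)=\mathbf B(0-)+\mathcal D(t),\qquad \mathbf S^k(t)=\mathbf I^k(0-)+\mathcal R^k(t-L_k),\quad 1\le k\le K,$$

so the dynamics of the system are

$$\mathbf B(t)=\mathbf X(t)-\mathcal Z(t),\qquad \mathbf I(t)=\mathbf S(t)-A'\mathcal Z(t). \tag{1}$$

A policy consists of a replenishment policy $\gamma$, which sets $\mathcal R$, and an allocation policy $p$, which sets $\mathcal Z$. A feasible policy obeys a physical and an informational constraint. The physical constraint is $\mathbf B(t)\ge0$ and $\mathbf I(t)\ge0$ for all $t\ge0$. The informational constraint is that decisions use only the initial state, the demand observed so far, and earlier decisions. As in [7], we use it in the following form: for each $s\ge0$, the demand arriving after $s$ is independent of the history of the system through $s$, including the initial state.

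With unit backlog costs $\mathbf b\ge0$ and unit holding costs $\mathbf h\ge0$, the cost rate and the long-run average cost are

$$C(t)=\mathbf b'\mathbf B(t)+\mathbf h'\mathbf I(t),\qquad C^{\gamma,p}=\limsup_{T\to\infty}\frac1T\,\mathbf E\left[\int_{L_K}^T C(t)\,dt\right]. \tag{2}$$

## 3. Stochastic program and lower bound

Let $\mathbf D^1,\ldots,\mathbf D^K$ be independent, with $\mathbf D^k$ distributed as the demand in an interval of length $L_k-L_{k-1}$. Put $\bar{\mathbf D}=\mathbf D^1+\cdots+\mathbf D^K$ and $\mathbf c=\mathbf b+A\mathbf h$. For non-negative arguments, the SP of [7] is

$$\Phi^0(\mathbf y,\mathbf x)=-\max\{\mathbf c'\mathbf z:\ 0\le\mathbf z\le\mathbf x,\ A'\mathbf z\le\mathbf y\} \tag{3}$$

and, for $1\le k\le K$,

$$\Phi^k(\mathbf y^{k+1},\ldots,\mathbf y^K,\mathbf x)=\inf_{\mathbf y^k\ge0}\left\{(\mathbf h^k)'\mathbf y^k+\mathbf E\big[\Phi^{k-1}(\mathbf y^k,\ldots,\mathbf y^K,\mathbf x+\mathbf D^k)\big]\right\}. \tag{4}$$

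For $0\le k\le K$, define a function of the same arguments as $\Phi^k$ by

$$V^k=\Phi^k+\sum_{l>k}(\mathbf h^l)'\mathbf y^l+\mathbf b'\Big(\mathbf x+\sum_{l\le k}\mathbf E[\mathbf D^l]\Big).$$

Since $\mathbf c=\mathbf b+A\mathbf h$, and the added terms do not involve the variable being optimized, (3) and (4) become

$$V^0(\mathbf y,\mathbf x)=\min\{\mathbf b'(\mathbf x-\mathbf z)+\mathbf h'(\mathbf y-A'\mathbf z):\ 0\le\mathbf z\le\mathbf x,\ A'\mathbf z\le\mathbf y\}, \tag{5}$$

$$V^k=\inf_{\mathbf y^k\ge0}W^k,\quad\text{where}\quad W^k(\mathbf y^k,\ldots,\mathbf y^K,\mathbf x)=\mathbf E\big[V^{k-1}(\mathbf y^k,\ldots,\mathbf y^K,\mathbf x+\mathbf D^k)\big]. \tag{6}$$

All these functions are finite, non-negative and Lipschitz, hence measurable. Indeed, (5) is feasible with a non-negative objective, and by linear programming duality its value is the maximum of finitely many linear functions of $(\mathbf y,\mathbf x)$. The three properties are preserved by the expectation in (6), because $\mathbf D^k$ has finite mean, and then by the infimum.

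**Theorem 1** (Reiman and Wang [7])**.** *In the model of Section 2, every feasible policy $(\gamma,p)$ satisfies*

$$C^{\gamma,p}\ \ge\ \underline C:=\inf_{\alpha\ge0}\left\{\mathbf b'(\mathbf E[\bar{\mathbf D}]+\alpha)+\Phi^K(\alpha)\right\}. \tag{7}$$

**Remark.** By the definition of $V^K$, we have $\underline C=\inf_{\alpha\ge0}V^K(\alpha)$. This number results from $K+2$ optimizations, over $\mathbf z,\mathbf y^1,\ldots,\mathbf y^K$ and $\alpha$. The proof makes one substitution in each of them: $\mathbf z=\mathcal Z(t)$, $\mathbf y^k=\mathbf S^k(t)$ and $\alpha=\mathbf X(t-L_K)$.

**Proof.** Fix $t\ge L_K$. Write $\mathbf S^k=\mathbf S^k(t)$ and $\mathbf X_k=\mathbf X(t-L_k)$, all of which are non-negative, and let

$$v_k=\mathbf E\big[V^k(\mathbf S^{k+1},\ldots,\mathbf S^K,\mathbf X_k)\big]\in[0,\infty],\qquad 0\le k\le K.$$

By (1) and the physical constraint, $\mathbf z=\mathcal Z(t)$ is feasible in (5) at $(\mathbf y,\mathbf x)=(\mathbf S(t),\mathbf X(t))$, and its objective value is $C(t)$. Hence $\mathbf E[C(t)]\ge v_0$.

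For $1\le k\le K$, the vector $(\mathbf S^k,\ldots,\mathbf S^K,\mathbf X_k)$ is determined by the history through $t-L_k$. It is therefore independent of $\mathbf X_{k-1}-\mathbf X_k$, which is the demand in $(t-L_k,t-L_{k-1}]$ and has the distribution of $\mathbf D^k$. Integrating over this demand first, by Tonelli's theorem, and then using (6), we get

$$v_{k-1}=\mathbf E\big[W^k(\mathbf S^k,\ldots,\mathbf S^K,\mathbf X_k)\big]\ge v_k. \tag{8}$$

Therefore

$$\mathbf E[C(t)]\ \ge\ v_0\ \ge\ \cdots\ \ge\ v_K=\mathbf E\big[V^K(\mathbf X(t-L_K))\big]\ \ge\ \underline C. \tag{9}$$

Integrating over $t\in[L_K,T]$, dividing by $T$ and letting $T\to\infty$ gives (7). $\square$

## 4. Policies that approach the lower bound at a single time

The quantity $v_K$ in (9) does not depend on the policy. We now identify it with the value of a control problem. This makes precise the interpretation, given informally in [6,7], that the SP attends to one time and ignores all others. Let $C^*(t)$ be the infimum of $\mathbf E[C(t)]$ over feasible policies.

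**Proposition 2.** *Suppose that no parts are initially on hand or on order, and that fractional quantities may be ordered and served. Then*

$$C^*(t)=\mathbf E\big[V^K(\mathbf X(t-L_K))\big],\qquad t\ge L_K. \tag{10}$$

*If also $\mathbf E[\mathcal D_i(1)]>0$ for every product $i$, then $C^*(t)$ is non-increasing for $t\ge L_K$ and converges to $\underline C$ as $t\to\infty$.*

**Proof.** By (9), $C^*(t)$ is at least the right-hand side of (10). For the reverse inequality, fix $t\ge L_K$ and $\varepsilon>0$, and enumerate the non-negative rational vectors of each dimension. Consider the policy whose only actions are the following.

1. For $k=K,\ldots,1$, at time $t-L_k$, order for block $k$ the first vector $\mathbf S^k$ in the enumeration such that
$$W^k(\mathbf S^k,\ldots,\mathbf S^K,\mathbf X_k)<V^k(\mathbf S^{k+1},\ldots,\mathbf S^K,\mathbf X_k)+\varepsilon.$$
2. At time $t$, serve the first vector $\mathbf z$ in the enumeration that is feasible in (5) at $(\mathbf S(t),\mathbf X(t))$ and within $\varepsilon$ of optimal.

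The orders exist because $W^k$ is continuous. The vector $\mathbf z$ exists because rounding a feasible vector down to nearby non-negative rationals preserves feasibility. Each choice is a Borel function of the information available when it is made, and the physical constraint holds, so the policy is feasible. It satisfies $\mathbf E[C(t)]\le v_0+\varepsilon$, and the equality in (8) gives $v_{k-1}\le v_k+\varepsilon$. Thus $\mathbf E[C(t)]\le v_K+(K+1)\varepsilon$, which proves (10).

For the limit we use the fact, also observed in [6], that $V^K$ is non-increasing. To verify it, let $\delta\ge0$. Replacing $(\mathbf y,\mathbf x,\mathbf z)$ by $(\mathbf y+A'\delta,\mathbf x+\delta,\mathbf z+\delta)$ preserves feasibility and the objective value in (5). So shifting $(\mathbf y,\mathbf x)$ by $(A'\delta,\delta)$ cannot increase $V^0$. The shift keeps each $\mathbf y^k$ non-negative, so by (6) and induction it cannot increase any $V^k$. In particular, $V^K(\mathbf x+\delta)\le V^K(\mathbf x)$.

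When all demand rates are positive, every coordinate of $\mathbf X(s)$ increases to infinity almost surely. Hence $V^K(\mathbf X(s))$ is non-increasing in $s$ and converges almost surely to $\inf_{\alpha\ge0}V^K(\alpha)=\underline C$. Since $0\le V^K\le V^K(0)<\infty$, the claim follows from (10) by bounded convergence. $\square$

We close with two comments on scope. First, the policy in Proposition 2 is designed for one time $t$ and may be very costly at other times. The proposition shows that, under all of its assumptions, no constant larger than $\underline C$ bounds $\mathbf E[C(t)]$ from below for all feasible policies and all $t\ge L_K$. It does not show that $\underline C$ is attainable as a long-run average; sufficient conditions for that are given in [7, Section 4]. Second, the proof of Theorem 1 applies the informational constraint only to the initial state, the demands and the orders. As long as their joint history is independent of future demand, (7) holds even if allocations are chosen with knowledge of the entire demand path.

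## References

[1] D.P. Bertsekas, S.E. Shreve, Stochastic Optimal Control: The Discrete-Time Case, Academic Press, New York, 1978.

[2] A.J. Clark, H. Scarf, Optimal policies for a multi-echelon inventory problem, Management Science 6 (1960) 475–490.

[3] L. DeValve, J. Myles, Approximation algorithms for dynamic inventory management on networks, Management Science 71 (2025) 5893–5909.

[4] M.K. Doğru, M.I. Reiman, Q. Wang, A stochastic programming based inventory policy for assemble-to-order systems with application to the W model, Operations Research 58 (2010) 849–864.

[5] D.A. Goldberg, M.I. Reiman, Q. Wang, A survey of recent progress in the asymptotic analysis of inventory systems, Production and Operations Management 30 (2021) 1718–1750.

[6] M.I. Reiman, H. Wan, Q. Wang, Asymptotically optimal inventory control for assemble-to-order systems, Stochastic Systems 13 (2023), doi:10.1287/stsy.2022.0099. Theorem numbers refer to arXiv:1809.08271.

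[7] M.I. Reiman, Q. Wang, A stochastic program based lower bound for assemble-to-order inventory systems, Operations Research Letters 40 (2012) 89–95.

[8] M.I. Reiman, Q. Wang, Asymptotically optimal inventory control for assemble-to-order systems with identical lead times, Operations Research 63 (2015) 716–732.

[9] K. Rosling, Optimal inventory policies for assembly systems under random demands, Operations Research 37 (1989) 565–579.
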